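# Reinforcement Learning in Deterministic Systems with Nonlinear Value Functions: Near-Linear Bounds for Almost Every Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning in a deterministic system whose optimal value function $Q^*$ belongs to a known family with $p$ real parameters. Wen and Van Roy bounded the number of suboptimal episodes of optimistic constraint propagation (OCP) by the eluder dimension of the family. For simple polynomial families and for neural networks this dimension is exponential, and every algorithm can be forced to fail exponentially often. We show that, for two broad kinds of families, such failures are confined to a set of parameters of measure zero. If the family is rational of degree $D$ in its parameters, then for almost every parameter OCP has at most $p\log_2(2D)$ suboptimal episodes, and no algorithm improves this bound by more than a factor of two. For fully connected tanh or sigmoid networks of any depth and widths, with integer features of magnitude at most $M$, the bound is $p\log_2(8pM)$. Both bounds hold for all dynamics and initial states, without a simulator. The corresponding statement for ReLU networks is false.

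## 1. Introduction

A central aim of value function generalization is a learning time that scales with the number of free parameters. Wen and Van Roy [16] achieved this for linear families in deterministic systems. Their algorithm, OCP, assumes only that $Q^*$ lies in the hypothesis class, and its number of suboptimal episodes is at most the eluder dimension [13] of that class. Du et al. [4] extended the guarantee to approximate representations under an optimality gap.

These results say little about the nonlinear families used in practice. The eluder dimension of a single ReLU unit is already exponential [3, 11]. Dong et al. [3] show that global optimization of a neural network bandit can be intractable even with deterministic rewards, and they turn to local optima instead.

The closest positive result is due to Huang et al. [8]. For structured polynomial families in deterministic systems, they obtain sample complexity linear in the algebraic dimension. They require either a simulator or a richness condition under which random actions produce generic features, and they show that the latter cannot be dropped in the worst case. Their results for two-layer networks use a simulator.

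Results on identification rest on a similar premise. Sontag [14] shows that $2p+1$ generic experiments determine the behavior of an analytic model, and Grohs and Trödler [7] give finite-sample identifiability results for tanh networks at generic inputs. Fefferman [5] recovers a generic deep network from its entire input-output map. An agent with two actions, however, cannot choose generic inputs. The states it reaches may be highly degenerate and may never identify the model.

In this paper we leave the inputs arbitrary and let the true parameter be generic. We bound the eluder dimension *at the true parameter* by a quantity nearly linear in $p$, outside a null set that depends only on the hypothesis class. We do this for every family that is rational in its parameters (Theorem 1, which is sharp by Theorem 2) and for deep tanh networks (Theorem 3). The dynamics and initial states may be chosen by an adversary who knows the parameter. In particular, the bounds hold almost surely under every prior with a density, such as a Gaussian prior on network weights. To our knowledge, no earlier regret bound for these families is polynomial in the number of parameters under realizability alone, with finitely many actions and arbitrary reachable states.

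Several of our tools are borrowed. The eluder dimension at a fixed function is due to Foster et al. [6], and Lemma 1 is the argument of [16] in those terms. Describing what generic data determine by a subfield or an algebraic matroid is familiar from structural identifiability [12] and matrix completion [9]. For networks we use Ax's theorem [1], an argument with derivations modeled on the theory of exponential fields [10], and a comparison of poles in the tradition of [5]. Our contribution is to bound the number of informative observations along *every* sequence of inputs.

Our results concern sample efficiency with noiseless observations. We make no claim of computational efficiency.

## 2. Episodic Learning with a Parameterized Value Function

A deterministic system has a state space $\mathcal S$, a finite action space $\mathcal A$, a horizon $H$, transition functions $F_t$, reward functions $R_t$, and an arbitrary sequence of initial states. In period $t\in\{0,\dots,H-1\}$ of episode $j$, the agent observes $x_{j,t}$, selects $a_{j,t}$, receives $R_t(x_{j,t},a_{j,t})$, and moves to $F_t(x_{j,t},a_{j,t})$. The optimal values satisfy
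$$Q^*_t(x,a)=R_t(x,a)+V^*_{t+1}(F_t(x,a)),\qquad V_t^*(x)=\max_a Q_t^*(x,a),\qquad V^*_H=0.$$
The *loss* of episode $j$ is $V_0^*(x_{j,0})$ minus the reward collected. The episode is *suboptimal* if its loss is positive. *Regret* is the sum of the losses.

Let $\mathcal Z$ be the set of triples $z=(x,a,t)$. The agent knows a hypothesis class $\mathcal Q=\{Q_\theta:\theta\in\Theta\}$ of functions on $\mathcal Z$, where $\Theta\subseteq\mathbb R^p$ is open. It does not know $F$, $R$ or the initial states. We write $f_z(\theta)=Q_\theta(z)$. The terms "null" and "almost every" refer to Lebesgue measure.

Every parameter is compatible with every choice of dynamics. Indeed, the rewards
$$R_t(x,a)=Q_\theta(x,a,t)-\max_{a'}Q_\theta(F_t(x,a),a',t+1),$$
with the last term omitted when $t=H-1$, give $Q^*=Q_\theta$.

We recall OCP in the case $Q^*\in\mathcal Q$. It starts from $\mathcal Q_0=\mathcal Q$. In episode $j$ it selects
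$$a_{j,t}\in\arg\max_a\ \sup_{Q\in\mathcal Q_j}Q_t(x_{j,t},a).$$
It then obtains $\mathcal Q_{j+1}$ from $\mathcal Q_j$ by adding one constraint for each period $t$. The value at $(x_{j,t},a_{j,t},t)$ must lie between the infimum and the supremum, over $\tilde Q\in\mathcal Q_j$, of
$$R_t(x_{j,t},a_{j,t})+\max_a\tilde Q_{t+1}(x_{j,t+1},a),$$
where $\tilde Q_H=0$.

## 3. Exponential Regret in the Worst Case

We begin with a standard example that shows why some parameters must be excluded.

**Example 1.** Let $\mathcal S=\{\pm1\}^H$ and $\mathcal A=\{\pm1\}$, and fix the initial state. The action in period $t$ overwrites coordinate $t$ of the state. The only reward comes in the last period. It equals $c_1$ if the actions spell a secret word $w\in\{\pm1\}^H$, and $c_0<c_1$ otherwise. The features are
$$\phi(x,a,t)=(x_0,\dots,x_{t-1},a,0,\dots,0,t+1)\in\mathbb Z^{H+1}.$$

**Proposition 1.** *If $w$ is uniform and independent of $(c_0,c_1)$, every algorithm has at least $(2^H-1)/2$ suboptimal episodes in expectation. Moreover:*

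*(a) For $(c_0,c_1)=(0,1)$, all the functions $Q^*$ lie in a polynomial family with $p=D=H$. They also lie in a class of tanh networks of any prescribed depth, with $H$ units in the first hidden layer and one unit in each other layer.*

*(b) For ReLU networks with two hidden layers of width one, such a distribution of systems is induced by a prior on the weights that has a density.*

The proof is in Appendix A. Part (a) rules out a polynomial bound valid for every parameter. Part (b) shows that removing a null set need not help.

## 4. Sample Efficiency of OCP for Almost Every Parameter

### 4.1. Eluder Dimension at a Parameter

Say that $z$ is *independent of $Y\subseteq\mathcal Z$ at $\theta$* if some $\tilde\theta\in\Theta$ satisfies $f_y(\tilde\theta)=f_y(\theta)$ for all $y\in Y$ and $f_z(\tilde\theta)\ne f_z(\theta)$. We call $\tilde\theta$ a *witness*. A *chain at $\theta$* is a sequence in which each element is independent of its predecessors at $\theta$. Let $\dim_E(\theta)$ be the supremum of the lengths of chains at $\theta$. Witnesses range over all of $\Theta$ and need not be generic.

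**Lemma 1.** *If $Q^*=Q_\theta$, then OCP has at most $\dim_E(\theta)$ suboptimal episodes.*

*Proof.* By the Bellman equation and induction, $Q^*\in\mathcal Q_j$ for all $j$. Call a triple *settled* in episode $j$ if every function in $\mathcal Q_j$ agrees with $Q^*$ there. If a visited triple $(x,a,t)$ is settled, the action rule gives
$$Q_t(x,a')\le Q_t^*(x,a)=Q_t(x,a)\qquad\text{for all }a'\text{ and all }Q\in\mathcal Q_j.$$
Thus $a$ is optimal, and $\max_{a'}Q_t(x,a')=V_t^*(x)$ for all $Q\in\mathcal Q_j$.

A suboptimal episode therefore visits an unsettled triple. Let $z$ be the last one. The next triple, if there is one, is settled, so the constraint added at $z$ is $Q(z)=Q^*(z)$. Hence $z$ is settled in all later episodes. The triples selected in this way from successive suboptimal episodes form a chain at $\theta$. ∎

### 4.2. Learning with a Rational Hypothesis Class

We call $\mathcal Q$ *rational of degree $D\ge1$* if each $f_z$ is a ratio of real polynomials in $\theta$ of degree at most $D$, whose denominator has no zero in $\Theta$. The dependence on $z$ is unrestricted.

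**Theorem 1.** *Let $\mathcal Z$ be countable and let $\mathcal Q$ be rational of degree $D$. Then $\dim_E(\theta)\le p\log_2(2D)$ for almost every $\theta$. For each such $\theta$ and every system with $Q^*=Q_\theta$, OCP has at most $p\log_2(2D)$ suboptimal episodes.*

**Corollary 1.** *For these $\theta$, if $|R_t(x,a)|\le\overline R$ for all $(x,a,t)$, the regret of OCP never exceeds $2\overline RHp\log_2(2D)$.*

If $\mathcal Z$ is uncountable, fix the dynamics and the initial states. Only countably many triples are then reachable, and the proof of Lemma 1 uses no others. The bounds for OCP therefore persist, with a null set that depends on these choices.

The next result shows that both factors in Theorem 1 are needed.

**Theorem 2.** *For every $p$ and every power of two $D$, there is a rational class of degree $D$ with $p$ parameters with the following property. For every algorithm, there is a set of $\theta$ of positive measure for which some system with $Q^*=Q_\theta$ causes at least $\frac12p\log_2(2D)$ suboptimal episodes in expectation.*

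Theorem 1 applies in the following contexts, among others.

- **Linear combinations of features.** Here $D=1$, and we recover the bound $p$ of [16].
- **Low-rank tensors.** Suppose $z$ has $n$ discrete components and $Q_\theta(z)=\sum_{k}\prod_{i=1}^n\theta_{k,i,z_i}$. The bound is $p\log_2(2n)$, although the linear span of the class has dimension exponential in $n$.
- **Polynomial networks.** With $L$ hidden layers and activations of degree $k$, we have $D\le(k+1)^L$. The bound is $p(1+L\log_2(k+1))$, with any pattern of weight sharing.
- **Arithmetic circuits.** Suppose each $f_z$ is computed from $\theta$ and arbitrary constants by a circuit of depth $s$ with binary gates $+,-,\times,\div$, and no division by zero occurs on $\Theta$. Then $D\le2^s$, and the bound is $p(s+1)$.

#### 4.2.1. Proof of Theorem 1

Regard each $f_z$ as an element of the field $K=\mathbb R(\theta)$. Whenever $f_z\in\mathbb R(f_{z_1},\dots,f_{z_i})$, fix polynomials $A$ and $B$ such that
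$$B(f_{z_1},\dots,f_{z_i})\,f_z=A(f_{z_1},\dots,f_{z_i}),\qquad B(f_{z_1},\dots,f_{z_i})\ne0\text{ in }K.$$
The identity holds at every point of $\Theta$. Exclude the zeros of the functions $B(f_{z_1},\dots,f_{z_i})$. There are countably many such functions, so the excluded set is null. At any remaining parameter, the identity shows that $z$ has no witness against $\{z_1,\dots,z_i\}$.

Let $z_1,\dots,z_m$ be a chain at a remaining parameter, and set $K_i=\mathbb R(f_{z_1},\dots,f_{z_i})$. Then
$$\mathbb R=K_0\subsetneq K_1\subsetneq\dots\subsetneq K_m\subseteq K.$$
Let $y_1,\dots,y_r$ be those $f_{z_i}$ that are transcendental over $K_{i-1}$. Complete them with coordinates of $\theta$ to a transcendence basis $y=(y_1,\dots,y_p)$ of $K$. Write $y_k=P_k/N_k$, where $P_k$ and $N_k$ have degree at most $D$.

We claim that $[K:\mathbb R(y)]\le D^p$. This degree is the number of $\mathbb R(y)$-embeddings of $K$ into an algebraic closure of $\mathbb R(y)$. Distinct embeddings send $\theta$ to distinct solutions $\xi$ of
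$$P_k(\xi)-y_kN_k(\xi)=0,\qquad k=1,\dots,p.$$
These solutions are nonsingular, because the Jacobian determinant of $y$ is a nonzero rational function and the coordinates of $\xi$ are algebraically independent over $\mathbb R$. Bézout's inequality proves the claim.

Now consider one of the $m-r$ steps at which $K_i$ is algebraic over $K_{i-1}$. The members of $y$ that have not yet been adjoined are algebraically independent over $K_i$. Hence
$$[K_i(y):K_{i-1}(y)]=[K_i:K_{i-1}]\ge2.$$
Degrees multiply along the tower from $\mathbb R(y)$ to $K$, so $2^{m-r}\le D^p$. Since $r\le p$, we get $m\le p\log_2(2D)$. Lemma 1 completes the proof. ∎

#### 4.2.2. Constructive Proof of Theorem 2

Let $D=2^b$, $H=1$, $\Theta=(-1,1)^p$ and $\mathcal A=\{\pm1\}$. The states are the pairs $(k,i)$ with $1\le k\le p$ and $0\le i\le b$. The reward of action $a$ at $(k,i)$ is $aT_{2^i}(\theta_k)$, where $T_m$ is the Chebyshev polynomial defined by $T_m(\cos\varphi)=\cos m\varphi$. For each $k$, present the states in the order $i=b,b-1,\dots,0$.

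Draw $\theta_k=\cos\varphi_k$, with the $\varphi_k$ independent and uniform on $(0,\pi)$. The variable $T_{2^i}(\theta_k)$ is symmetric and almost surely nonzero. Since $T_{2m}=2T_m^2-1$, the earlier rewards depend on it only through its square. Its sign is therefore uniform given the history, and each of the $p(b+1)$ episodes is suboptimal with probability $1/2$. The prior has a density, so this average is attained or exceeded on a set of positive measure. ∎

### 4.3. Learning with Deep Networks

Let $\phi$ map $\mathcal Z$ into $G=\{-M,\dots,M\}^n$, where $M\ge1$. This covers fixed-point features, since their scale can be absorbed in the weights. We identify a triple with its feature vector $z\in G$. A network with $L\ge1$ hidden layers of widths $k_1,\dots,k_L$ computes
$$h^0_z=z,\qquad u^l_z=W^lh^{l-1}_z+b^l,\qquad h^l_z=\tanh u^l_z,\qquad f_z=u^{L+1}_z\in\mathbb R.$$
The parameter $\theta\in\mathbb R^p$ lists all weights and biases. Let $q\le p$ be the number of entries of $W^1,b^1,W^2,b^2$.

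**Theorem 3.** *For every such architecture and almost every $\theta$,*
$$\dim_E(\theta)\le 2p+q\log_2(2pM)\le p\log_2(8pM).$$
*For each such $\theta$, this bounds the number of suboptimal episodes of OCP for every feature map $\phi$ and every system with $Q^*=Q_\theta$.*

A regret bound follows as in Corollary 1. The theorem also holds for the logistic sigmoid, which differs from tanh by an invertible linear change of parameters.

#### 4.3.1. Outline of the Proof of Theorem 3

Replace each entry $w$ of $W^1$ and $b^1$ by the coordinate $e^{2w}$. This diffeomorphism preserves null sets and chains, and we keep the notation $\theta\in\Theta$ for the new coordinates. Since $z$ is integral, $e^{2u^1_{z,i}}$ is a Laurent monomial. Thus $h^1_{z,i}$ is a ratio of polynomials of degree at most $nM+1$, with positive denominator. It follows that

$$\{u^2_{z,j}\}_{z,j}\text{ is a rational class with }q\text{ parameters and degree at most }k_1(nM+1)+1\le pM.\tag{1}$$

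Theorem 1 now settles the case $L=1$. For $L\ge2$ its proof does not apply, since every input brings new transcendental functions and no fixed field of small transcendence degree contains them all. We show that the upper layers nevertheless lengthen a chain by at most $2p$.

For $Z\subseteq G$, let $f_Z=(f_z)_{z\in Z}$, and let $r(Z)\le p$ be the largest rank of the Jacobian of $f_Z$ on $\Theta$. This is the rank of the gradients $\nabla f_z$ over the field of meromorphic functions, so $r$ is a matroid rank function. A *basis* of $Z$ is a subset $S$ with $|S|=r(S)=r(Z)$. Call $Z$ *dense* if
$$|Z\setminus Y|>2\,(r(Z)-r(Y))\qquad\text{for every }Y\subsetneq Z.$$

The first lemma turns an equality of numbers into an identity of functions.

**Lemma 2.** *Almost every $\theta^*$ has the following property. If $Z\ne\varnothing$ and $f_Z(\tilde\theta)=f_Z(\theta^*)$, there is an analytic map $\sigma$, defined near $\theta^*$, such that $\sigma(\theta^*)=\tilde\theta$, $f_Z\circ\sigma=f_Z$, and the coordinates of $\sigma$ outside some set $I$ of size $r(Z)$ are constant.*

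A *relabeling* permutes units within layers $2,\dots,L$ and reverses the signs of some of them, adjusting their biases and their incoming and outgoing weights accordingly. It does not change the function computed by the network. The second lemma is the main step.

**Lemma 3.** *Let $Z$ be nonempty and dense, and let $\sigma$ be as in Lemma 2. After a relabeling of $\sigma(\theta)$, the networks $\theta$ and $\sigma(\theta)$ have the same $W^l$ and $b^l$ for $l\ge3$, and the same $u^2_z$ for all $z\in Z$.*

Finally, all but $2p$ elements of any chain enter a growing dense set at the moment they arrive. By Lemma 3, these elements yield a chain for the rational class (1). Appendix B contains the full proofs.

### 4.4. Finite Precision and Agnostic Learning

For rational classes, polynomially many random bits in the parameter suffice.

**Proposition 2.** *Let $\mathcal Z$ be finite, let $\mathcal Q$ be rational of degree $D$, and put $d=p\log_2(2D)$. Draw $\theta$ uniformly from a product grid in $\Theta$ with $2^B$ values per coordinate. There is an absolute constant $C$ such that, if*
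$$B\ge(d+1)\log_2|\mathcal Z|+Cd^4+\log_2(1/\delta),$$
*then $\dim_E(\theta)\le d$ with probability at least $1-\delta$.*

Both upper bounds also survive a sufficiently small approximation error, at the cost of a factor $H$.

**Proposition 3.** *Consider Theorem 1 with finite $\mathcal Z$, or Theorem 3, and let $d$ be the bound it gives. Fix $\epsilon,\delta>0$ and a prior that has a density and compact support in $\Theta$. There exist $\rho>0$, an algorithm, and a set of parameters of prior probability at least $1-\delta$ with the following property. For each $\theta$ in this set and every system with $\|Q^*-Q_\theta\|_\infty\le\rho$, at most $Hd$ episodes have loss greater than $\epsilon$.*

The proofs are in Appendix C. Proposition 3 is qualitative: its proof gives no estimate of $\rho$.

## 5. Conclusion

We have shown that, for rational families and deep tanh networks, the exponential cost of exploration in deterministic systems is caused by a null set of value function parameters. Outside that set, OCP needs no modification, and its number of suboptimal episodes is at most the number of parameters times a logarithm of the degree or of the network and feature sizes.

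The exceptional set is not negligible for every purpose, since it contains designed problems with sparse rewards such as Example 1. Noise is also a real obstacle, because even linear classes are exponentially hard in the worst case when rewards are stochastic [15]. Two questions remain open. One is whether $\log(1/\rho)$ in Proposition 3 can be polynomial in the size of the model. The other is whether Theorem 3 extends to arbitrary circuits with arithmetic and exponential gates.

## Appendix A. Proof of Proposition 1

Until the agent plays $w$, its observations are independent of $w$. It therefore plays $w$ within $j$ episodes with probability at most $j2^{-H}$. The expected number of suboptimal episodes is at least $\sum_{j=1}^{2^H}(1-j2^{-H})=(2^H-1)/2$.

For $z=\phi(x,a,t)$, the number of incorrect actions so far is
$$e_w(z)=\tfrac12\Big(t+1-\sum_{s\le t}w_sz_s\Big).$$
This is a linear function of $z$, and $Q^*=c_0+(c_1-c_0)\mathbf 1[e_w=0]$.

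(a) The family $\prod_{s\le t}(1+\theta_sz_s)/2$ equals $Q^*$ at $\theta=w$.

For networks, consider the functions $1,\tanh(e+1),\dots,\tanh(e+H)$ of a real variable $e$. A nontrivial linear combination of them is a nonzero rational function of $\exp(2e)$ whose numerator has degree at most $H$. It has at most $H$ real zeros. These functions therefore interpolate $\mathbf 1[e=0]$ on $\{0,\dots,H\}$, and so one hidden layer represents $Q^*$. To add layers, pass this output through single units with weight one and bias zero, and rescale at the end.

(b) Consider $c+v\,[\,b-g[\ell(z)]_+]_+$, where $\ell$ is affine. Independently of $w$, draw $c,v,b,g$ uniformly from $(0,1)$, $(1,2)$, $(\frac12,1)$, $(4,5)$, respectively. Draw the coefficients of $\ell$ uniformly from a ball around those of $e_w-\frac12$, small enough that the two functions differ by less than $\frac14$ on all features. The network outputs $c+vb$ when $e_w=0$ and $c$ otherwise. ∎

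## Appendix B. Proof of Theorem 3

Throughout, $L\ge2$, and we use the coordinates of Section 4.3.1.

### B.1. Proof of Lemma 2

There are finitely many sets $Z$, so fix one, together with a basis $S$. The map $f_S$ is a submersion outside a null set, and its critical values are null by Sard's theorem. Hence $f_S(\theta^*)$ is a regular value for almost every $\theta^*$.

Cover the regular points of $f_S$ by countably many charts of the form $\Psi=(f_S,(\theta_k)_{k\notin I})$, with $|I|=|S|$, each mapping onto a product $\Omega_1\times\Omega_2$ of open boxes. The Jacobian of $f_Z$ has rank at most $|S|$ everywhere. So on each chart, and for each $z\in Z$, we have $f_z=g_z\circ f_S$ with $g_z$ analytic on $\Omega_1$.

The function $f_z-g_z\circ f_S$ is analytic on the open set $f_S^{-1}(\Omega_1)$. The points where it vanishes without vanishing on a neighborhood form a null set. Exclude these sets for all charts and all $z$.

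Now let $\theta^*$ be a remaining point with $f_Z(\tilde\theta)=f_Z(\theta^*)$. Then $\tilde\theta$ is a regular point of $f_S$, so it lies in one of the charts. Define
$$\sigma(\theta)=\Psi^{-1}\big(f_S(\theta),(\tilde\theta_k)_{k\notin I}\big).$$
We have $f_z\circ\sigma=g_z\circ f_S$. This function equals $f_z$ at $\theta^*$, and therefore on a neighborhood of $\theta^*$. ∎

### B.2. Proof of Lemma 3

We work in the field of fractions of real-analytic germs at $\theta^*$, where $\theta$ denotes the coordinate germs. Unprimed quantities belong to the network $\theta$, and primed quantities to the network $\theta'=\sigma(\theta)$. A *neuron* consists of one of these two networks, an input $z\in Z$, and a unit in one of the layers $2,\dots,L$. Its *preactivation* is the corresponding germ $u^l_{z,i}$ or $u'^l_{z,i}$.

We use the following case of Ax's theorem [1, Theorem 3].

> If analytic germs $v_1,\dots,v_m$ are $\mathbb Q$-linearly independent modulo $\mathbb R$, then $\mathbb R(v_1,\dots,v_m,e^{v_1},\dots,e^{v_m})$ has transcendence degree at least $m+\operatorname{rank}(\partial v_i/\partial\theta_k)$ over $\mathbb R$.

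Under the same hypothesis, it follows that
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\theta,v,e^v)\ge m+p.\tag{2}$$
To see this, adjoin $s$ coordinates of $\theta$ to $v$ so as to obtain a basis of the $\mathbb Q$-span of $v$ and $\theta$ modulo $\mathbb R$. The Jacobian now has rank $p$. Apply the theorem and discard the $s$ new exponentials.

**Step 1. The unprimed preactivations are linearly independent modulo $\mathbb R$.**

Suppose $\sum c_{l,z,j}u^l_{z,j}$ is constant. By analyticity it is constant on all of $\Theta$. Let $l$ be the highest layer with a nonzero coefficient. Differentiating with respect to $W^l_{j1}$ gives
$$\sum_z c_{l,z,j}\tanh(b^{l-1}_1+s_z)=0,$$
where $s_z$ does not depend on $b_1^{l-1}$. The other weights can be chosen to make the numbers $s_z$ distinct: take a first row of $W^1$ that is injective on $G$, and pass its output through the first unit of each layer. As functions of $b_1^{l-1}$, the terms then have disjoint sets of complex poles. Hence every $c_{l,z,j}$ vanishes, a contradiction.

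**Step 2. Derivations.**

Let $\mathcal U$ be the $\mathbb Q$-span of $\mathbb R$ and the preactivations of all neurons. Put
$$m=\dim_{\mathbb Q}\mathcal U/\mathbb R,\qquad K=\mathbb R(\theta,\theta',e^u:u\in\mathcal U).$$
By (1) and induction on layers, $\mathcal U\subseteq K$. The $\mathbb R$-derivations $\mathcal D:K\to K$ form a $K$-vector space of dimension $\operatorname{trdeg}_{\mathbb R}K$, which is at least $p+m$ by (2).

To each derivation associate the map
$$\chi(u)=\mathcal D(e^u)/e^u-\mathcal Du,\qquad u\in\mathcal U.$$
This map is $\mathbb Q$-linear and vanishes on $\mathbb R$. We have $\mathcal D\tanh u=\operatorname{sech}^2(u)\,(\mathcal Du+\chi(u))$. Define the backpropagation coefficients by
$$\beta^{L+1}_z=1,\qquad\beta^l_{z,i}=\operatorname{sech}^2(u^l_{z,i})\sum_j\beta^{l+1}_{z,j}W^{l+1}_{ji}.$$
Since $u^2_z$ is rational in $\theta$, the chain rule gives
$$\mathcal Df_z(\theta)=\nabla f_z(\theta)\cdot\mathcal D\theta+\sum_{l=2}^L\sum_i\beta^l_{z,i}\,\chi(u^l_{z,i}).$$
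The same formula holds for the primed network. Since $f_z(\theta)=f_z(\theta')$ for $z\in Z$, every derivation with $\mathcal D\theta=0$ satisfies
$$\nabla f_z(\theta')\cdot\mathcal D\theta'=\Delta_z(\chi),\qquad\text{where}\quad\Delta_z(\chi)=\sum_{l=2}^L\sum_i\big(\beta^l_{z,i}\chi(u^l_{z,i})-\beta'^l_{z,i}\chi(u'^l_{z,i})\big).$$

Let $S$ be any basis of $Z$. The coordinates of $\theta'$ outside $I$ are constant. Differentiating $f_S\circ\sigma=f_S$, whose right side has Jacobian rank $|S|=|I|$, shows that the square matrix $(\partial_kf_z(\theta'))_{z\in S,k\in I}$ is invertible over the field of germs. Consequently,
$$\text{if }\mathcal D\theta=0\text{ and }\Delta_z(\chi)=0\text{ for all }z\in S,\text{ then }\mathcal D\theta'=0.\tag{3}$$

In particular, suppose $\mathcal D\theta=0$ and $\chi=0$. Then $\mathcal D\theta'=0$, and by induction on layers $\mathcal D$ annihilates every preactivation and its exponential. Thus $\mathcal D=0$. The $K$-linear map
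$$\mathcal D\mapsto(\mathcal D\theta,\chi)\in K^p\times\operatorname{Hom}_{\mathbb Q}(\mathcal U/\mathbb R,K)$$
is therefore injective, and by comparison of dimensions it is bijective. Let $\mathcal D_\chi$ denote the derivation corresponding to $(0,\chi)$.

**Step 3. A minimal subspace.**

Call a set of neurons *closed* if, with each neuron, it contains all neurons in lower layers of the same network at the same input. Let $U$ be the $\mathbb Q$-span of $\mathbb R$ and the preactivations in the set. Call the set *sufficient* if $\mathcal D_\chi\theta'=0$ for every $\chi$ that vanishes on $U$.

The set of all neurons is closed and sufficient. Fix a closed sufficient set that minimizes $\dim U/\mathbb R$, and let
$$E=\mathbb R(\theta,\theta',e^u:u\in U).$$
Closedness and induction on layers show that $U\subseteq E$, and that $\mathcal D_\chi$ annihilates $E$ whenever $\chi$ vanishes on $U$. These derivations form a space of dimension $s=\dim\mathcal U/U$, so $\operatorname{trdeg}_EK\ge s$.

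For any basis $w_1,\dots,w_s$ of $\mathcal U$ modulo $U$, the field $K$ is algebraic over $E(e^{w_1},\dots,e^{w_s})$. Hence $e^{w_1},\dots,e^{w_s}$ are algebraically independent over $E$.

**Step 4. If $v_1,\dots,v_N\in\mathcal U\setminus U$ are distinct up to sign, then $1,\tanh v_1,\dots,\tanh v_N$ are linearly independent over $E$.**

Rescale the basis $w_i$ so that $2v_a=\nu_a+\sum_im_{ai}w_i$, with $\nu_a\in U$ and $m_a\in\mathbb Z^s\setminus\{0\}$. Writing $X_i=e^{w_i}$, we have
$$\tanh v_a=1-\frac{2}{1+e^{\nu_a}X^{m_a}}.$$
Choose $\kappa\in\mathbb Z^s$ that is orthogonal to none of the nonzero vectors among $m_a$ and $m_a\pm m_b$. After changing the signs of some $v_a$, we may assume $\mu_a=\kappa\cdot m_a>0$ for all $a$. The pairs $(\mu_a,\nu_a)$ are then distinct.

By Step 3, we may substitute $X_i=\tau^{\kappa_i}$ in any linear relation, where $\tau$ is an indeterminate. A nontrivial relation thus gives a nontrivial relation over $E$ among $1$ and the functions $1/(1+e^{\nu_a}\tau^{\mu_a})$. Among the indices with a nonzero coefficient, choose $a$ with $\mu_a$ largest. Its term has a pole at
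$$\tau_0=e^{-\nu_a/\mu_a}e^{\mathrm i\pi/\mu_a}\in E(\mathrm i).$$
Another term $b$ of the relation must have the same pole, so
$$e^{\nu_b-\mu_b\nu_a/\mu_a}\;e^{\mathrm i\pi\mu_b/\mu_a}=-1.$$
The first factor is a positive real germ, and $0<\mu_b\le\mu_a$. This forces $\mu_b=\mu_a$ and then $\nu_b=\nu_a$, a contradiction.

**Step 5. Comparing the networks at one input.**

Fix $z\in Z$, and omit it from the subscripts of $u$ and $\beta$. Say that a neuron is *inside* if its preactivation lies in $U$, and *outside* otherwise. Let $n_z$ be the number of unprimed inside neurons at $z$. Let $\ell$ be the highest layer containing one, with $\ell=1$ if $n_z=0$.

We repeatedly use three facts. The output of an inside neuron lies in $E$. The unprimed weights are nonzero elements of $E$ in layers above the first. The unprimed preactivations are distinct up to sign, by Step 1.

*Layers below $\ell$.* Suppose $u^l_j\in U$ with $l\ge3$. Then $\sum_iW^l_{ji}\tanh u^{l-1}_i\in E$, and Step 4 shows that every unprimed neuron of layer $l-1$ is inside. Hence all unprimed neurons in layers $2,\dots,\ell-1$ are inside.

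*Layers above $\ell$.* We have $u^{L+1}=u'^{L+1}$. Suppose that $u^{l+1}=u'^{l+1}$ for some $l\ge2$, that is,
$$b^{l+1}_j+\sum_iW^{l+1}_{ji}\tanh u^l_i=b'^{l+1}_j+\sum_iW'^{l+1}_{ji}\tanh u'^l_i\qquad\text{for all }j.\tag{4}$$
By Step 4, for each $v\in\mathcal U\setminus U$ the total coefficient of $\tanh v$, counting $\tanh(-v)$ as $-\tanh v$, is the same on both sides. In particular, each unprimed outside neuron of layer $l$ has a primed partner with the same preactivation up to sign. Distinct neurons have distinct partners.

If $l>\ell$, all $k_l$ unprimed neurons are outside, so the pairing is a bijection. Relabel the primed layer so that $u'^l=u^l$. Step 4 then gives $W'^{l+1}=W^{l+1}$ and $b'^{l+1}=b^{l+1}$. By descending induction, these equalities and $\beta'^l=\beta^l$ hold for all $\ell<l\le L$. Relabeling does not change $\Delta_z$, so these layers contribute zero to it.

*Layer $\ell$, when $\ell\ge2$.* Equation (4) holds with $l=\ell$. The pairing shows that this layer has no more primed inside neurons than unprimed ones. Moreover, $v\mapsto\operatorname{sech}^2(v)\chi(v)$ is odd, so equality of the total coefficients gives, for every $j$ and $\chi$,
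$$\sum_{i:\,u^\ell_i\notin U}W^{\ell+1}_{ji}\operatorname{sech}^2(u^\ell_i)\chi(u^\ell_i)=\sum_{i:\,u'^\ell_i\notin U}W'^{\ell+1}_{ji}\operatorname{sech}^2(u'^\ell_i)\chi(u'^\ell_i).$$
Multiply by $\beta^{\ell+1}_j=\beta'^{\ell+1}_j$ and sum over $j$. The outside neurons of layer $\ell$ thus contribute zero to $\Delta_z$.

Let $\mathcal N_z$ consist of the neurons of both networks at $z$ that lie in layers $2,\dots,\ell-1$, together with the inside neurons of layer $\ell$. It is empty if $\ell=1$. We have shown that $\mathcal N_z$ is closed, that $|\mathcal N_z|\le2n_z$, and that $\Delta_z(\chi)=0$ whenever $\chi$ vanishes on the preactivations of $\mathcal N_z$.

**Step 6. Counting.**

For every basis $S$ of $Z$, the set $\bigcup_{z\in S}\mathcal N_z$ is closed, and it is sufficient by (3). Step 1 and the minimality of $U$ give
$$\sum_{z\in Z}n_z\le\dim U/\mathbb R\le2\sum_{z\in S}n_z.$$
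Choose $S$ greedily in order of increasing $n_z$. For each integer $k\ge1$, it then contains a basis of $Y_k=\{z\in Z:n_z<k\}$. The inequality becomes
$$\sum_{k\ge1}|Z\setminus Y_k|\le\sum_{k\ge1}2\,(r(Z)-r(Y_k)).$$
Since $Z$ is dense, each $k$ with $Y_k\ne Z$ contributes strictly more to the left side than to the right. The other terms vanish on both sides. Hence $Y_1=Z$, that is, $n_z=0$ for every $z$.

Step 5 now gives, for each $z\in Z$, a relabeling under which $u'^2_z=u^2_z$ and all weights and biases with $l\ge3$ agree. The entries in a row of $W^{l+1}$ are nonzero germs that are distinct up to sign. Agreement of the weights therefore determines the relabeling uniquely, from layer $L$ downward, and so it is the same for all $z$. ∎

### B.3. Proof of Theorem 3 from Lemmas 2 and 3

Choose $\theta^*$ outside the null set of Lemma 2, and such that its first $q$ coordinates lie outside the null set of Theorem 1 for the class (1). Let $z_1,\dots,z_m$ be a chain at $\theta^*$. Its elements are distinct points of $G$.

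The set function $\psi(Y)=|Y|-2r(Y)$ is supermodular. Its maximizers among the subsets of $\{z_1,\dots,z_i\}$ are therefore closed under intersection. Let $C_i$ be the least maximizer, with $C_0=\varnothing$. Every proper subset of $C_i$ has a smaller value of $\psi$, which says that $C_i$ is dense. Also,
$$\psi(C_{i-1}\cap C_i)\ge\psi(C_{i-1})+\psi(C_i)-\psi(C_{i-1}\cup C_i)\ge\psi(C_{i-1}),$$
so $C_{i-1}\subseteq C_i$.

Deleting an element lowers $\psi$ by at most one. Thus $\psi(C_i)\le\psi(C_{i-1})+1$, and an increase requires $z_i\in C_i$. Since $\psi(C_m)\ge m-2p$, the indices $i_1<\dots<i_N$ with $z_i\in C_i$ satisfy $N\ge m-2p$.

Fix $a\ge2$. The dense set $C_{i_a-1}$ contains $z_{i_1},\dots,z_{i_{a-1}}$, and a witness $\tilde\theta$ for $z_{i_a}$ has the same outputs as $\theta^*$ on it. Apply Lemmas 2 and 3 and evaluate the germs at $\theta^*$. After a relabeling, $\tilde\theta$ and $\theta^*$ have the same weights and biases for $l\ge3$, and the same $u^2$ at $z_{i_1},\dots,z_{i_{a-1}}$. Their outputs differ at $z_{i_a}$, so some coordinate $j_a$ of $u^2_{z_{i_a}}$ differs as well. For $a=1$, take $j_1=1$; changing $b^2_1$ supplies a witness.

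The pairs $(z_{i_a},j_a)$ thus form a chain for the class (1). Theorem 1 gives $m-2p\le N\le q\log_2(2pM)$, and Lemma 1 gives the statement about OCP. ∎

## Appendix C. Proofs of Propositions 2 and 3

### C.1. Proof of Proposition 2

We use effective quantifier elimination [2]. A subset of $\mathbb R^p$ defined by an existential formula with $k$ quantified variables and $s$ polynomials of degree at most $2D$ has a quantifier-free description by polynomials whose number and degrees are at most $(2sD)^{O(kp)}$.

Fix a sequence of $m=\lfloor d\rfloor+1$ triples, and enlarge $\Theta$ to the set where their denominators are nonzero. By Theorem 1, the parameters at which this sequence is a chain form a null set. This set has an existential definition with $k=mp$ and $s=O(m^2)$.

Since the set has empty interior, it lies in the zero set of the product of the nonzero polynomials in its quantifier-free description. That product has degree at most $2^{Cd^4}$. By the Schwartz–Zippel lemma, it vanishes at the random grid point with probability at most $2^{Cd^4-B}$. A union bound over at most $|\mathcal Z|^{d+1}$ sequences completes the proof. ∎

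### C.2. Proof of Proposition 3

Let $\Lambda$ be the support of the prior. For $\theta\in\Lambda$, let $\omega_\theta(\eta)$ be the largest value of $|f_z(\tilde\theta)-f_z(\theta)|$ over all $Y$, $z$ and $\tilde\theta\in\Lambda$ such that $z$ is not independent of $Y$ at $\theta$ and $|f_y(\tilde\theta)-f_y(\theta)|\le\eta$ for all $y\in Y$.

There are finitely many distinct functions $f_z$, so compactness gives $\omega_\theta(\eta)\to0$ as $\eta\downarrow0$. The map $\theta\mapsto\omega_\theta(\eta)$ is measurable: for fixed $Y$ and $z$, independence holds on a $\sigma$-compact set, and the maximum over $\tilde\theta$ is upper semicontinuous. By Egorov's theorem, there is a nondecreasing function $\omega$, with $\omega(\eta)\to0$ as $\eta\downarrow0$, such that $\omega_\theta\le\omega$ and $\dim_E(\theta)\le d$ on a set of prior probability at least $1-\delta$. Fix $\theta$ in this set. Define
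$$w_H=0,\qquad\eta_t=w_{t+1}+2\rho,\qquad w_t=2\omega(2\eta_t),$$
and choose $\rho>0$ so small that $\sum_{t<H}(w_t+2\rho)\le\epsilon$.

The algorithm keeps, for each period $t$, a list of triples with estimated values. Let $\Lambda_t$ be the set of parameters in $\Lambda$ that fit this list to within $\eta_t$. The *upper value* of an action is its maximum over $\Lambda_t$, and the action is *uncertain* if its values over $\Lambda_t$ have range greater than $w_t$. The algorithm selects an uncertain action if there is one, and otherwise an action with the largest upper value. After the episode it appends the last uncertain triple, if any, to the list for its period. The estimate is the observed reward plus the largest upper value at the next state, or the reward alone in the final period.

Suppose inductively that $\theta\in\Lambda_t$ for all $t$. No action at the state following an appended triple $z$ is uncertain. The new estimate is therefore within $w_{t+1}+\rho$ of $Q^*(z)$, and within $\eta_t$ of $f_z(\theta)$. This preserves the induction hypothesis.

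Every member of $\Lambda_t$ agrees with $\theta$ to within $2\eta_t$ on list $t$. By the definition of $w_t$, an uncertain triple is thus independent of that list at $\theta$. Each list is a chain, and at most $Hd$ episodes contain an uncertain action. In any other episode, each selected action satisfies $Q_t^*(x,a)\ge V_t^*(x)-w_t-2\rho$. Summing over $t$ bounds the loss by $\epsilon$. ∎
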